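# On the Possible Shapes of Temperature Curves in Adaptive Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

When temperature scaling precedes Adaptive Prediction Sets (APS), the average set size has been observed to rise and then fall with the temperature, while class-conditional coverage improves and then deteriorates. We ask how much of this pattern a general theory can establish. We study randomized APS with $C$ classes and miscoverage level $\alpha$, using the population threshold and measuring size as a fraction of $C$.

On a compact interval below the calibration temperature, we show that the curves are arbitrary. With enough classes, one perfectly calibrated classifier approximates any continuous size curve with values in $(0,1-\alpha)$. It simultaneously approximates any continuous coverage curves for finitely many equal blocks of classes, provided they average to $1-\alpha$. The largest number of nearly full-height peaks on such an interval is $\Theta(\log C)$. The upper bound comes from a monotonicity formula that holds for every classifier with $C\ge3$.

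Above the calibration temperature the situation changes: the total decrease of the size curve of a calibrated classifier is at most $\ln(1/\alpha)$, whatever the number of classes. We construct classifiers that approach $\ln(1/\alpha)-1+\alpha$, and show that this constant is sharp in the limit of many classes and vanishing error rate.

## 1. Introduction

Two post-processing steps are commonly used to convey the uncertainty of a classifier. Temperature scaling (TS) divides the logits by a scalar $T$, usually chosen to calibrate the softmax (Guo et al., 2017). Conformal prediction (CP) turns the softmax into a set that contains the true label with probability $1-\alpha$ (Vovk et al., 2005). For adaptive methods such as APS (Romano et al., 2020), the outcome of the second step depends strongly on the first.

Dabah and Tirer (2025) examined this dependence over a wide range of temperatures. In their experiments, calibration enlarged the APS sets. The average size had a single peak as a function of $T$, and the class-conditional coverage gap moved roughly in the opposite direction. They proved that the CP threshold is monotone in $T$, explained the peak through a sufficient condition on the gap between the two largest logits, and left the analysis of conditional coverage open.

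It is natural to try to turn these observations into theorems under an assumption on the quality of the classifier. The strongest such assumption is that, at some temperature $T^*$, the softmax equals the true conditional distribution of the label. In this work we show that even this does not suffice, and we quantify how far the curves can depart from the observed pattern.

Our contributions, all for randomized APS, are as follows.

- **Arbitrary curves below $T^*$.** On a compact interval below $T^*$, calibrated classifiers with many classes approximate any prescribed size curve and blockwise coverage curves, subject only to range and marginal-coverage constraints (Theorem 3.1). After the ranges are reduced accordingly, this holds at every top-1 accuracy below $1-\alpha$.
- **The order of the number of peaks.** On such an interval, a calibrated classifier can have order $\log C$ peaks of nearly the largest possible height (Theorem 3.2). No classifier has more, because $T\ln\big(C/(1-S(T))\big)$ is nondecreasing, where $S(T)$ is the normalized size (Theorem 4.1).
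- **Bounded oscillation elsewhere.** The total decrease of $S$ is bounded independently of $C$ above $T^*$, and over all temperatures if the accuracy exceeds $1-\alpha$ by a fixed amount (Theorem 4.3). We find the sharp constant for classifiers whose accuracy tends to one (Theorem 4.4).

## 2. Background and Related Work

We consider data $(X,Y)$ with $Y\in[C]$, $C\ge3$, and a classifier with finite logits $\mathbf z(x)\in\mathbb R^C$. The level $\alpha\in(0,1)$ is fixed throughout.

### 2.1. Calibration and Temperature Scaling

Let $\pi_{T,1}(x)\ge\dots\ge\pi_{T,C}(x)$ be the sorted entries of $\operatorname{softmax}(\mathbf z(x)/T)$. Ties are broken by a rule that may depend on $x$ but not on $T$ or $Y$. We call the classifier *calibrated at $T^*$* if

$$\mathbb P(Y=y\mid X)=\operatorname{softmax}_y(\mathbf z(X)/T^*)\qquad\text{for all }y.$$

Such a classifier is Bayes optimal. Rescaling its logits moves $T^*$ to any desired value.

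It is convenient to treat the rank as a continuous variable. Put $\pi_T(x,u)=\pi_{T,\lceil u\rceil}(x)$ for $u\in(0,C]$, and define the tail

$$Q_T(x,u)=\int_u^C\pi_T(x,v)\,dv .$$

We use the following known result.

**Theorem 2.1** (Dabah and Tirer, 2025, Theorem 4.1). *For all $x$ and $u$, the tail $Q_T(x,u)$ is nondecreasing in $T$.*

They state it for integer $u$, and linear interpolation gives the rest. Mattei and Loureiro (2026) trace the result to classical majorization theory.

### 2.2. Conformal Prediction

Let $U$ be uniform on $(0,1)$ and independent of $(X,Y)$. Randomized APS assigns the label of rank $i$ the score

$$\sum_{j<i}\pi_{T,j}(x)+U\pi_{T,i}(x)=1-Q_T(x,i-1+U).$$

Dabah and Tirer (2025) use randomized APS in their experiments. Empty sets are allowed.

For a *level* $t\in(0,1)$, let $N_T(x,t)$ be the solution of $Q_T(x,N)=t$. With threshold $1-t$, APS keeps rank $i$ exactly when $i-1+U\le N_T(x,t)$, so $N_T(x,t)$ is the expected set size at $x$. Write $R=\operatorname{rank}(Y)-1+U$. The miscoverage at level $t$ is

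$$\operatorname{Err}_T(t)=\mathbb P\big(Q_T(X,R)<t\big),$$

which is continuous and nondecreasing in $t$. The population level and the normalized average size are

$$\tau_T=\sup\{t:\operatorname{Err}_T(t)\le\alpha\},\qquad S(T)=\frac1C\,\mathbb E\,N_T(X,\tau_T).$$

We write $\mathcal C_T(X)$ for the set at level $\tau_T$. Its coverage is exactly $1-\alpha$. By Theorem 2.1, $\tau_T$ is nondecreasing in $T$.

For a calibrated classifier, the miscoverage at $x$ of a set of expected size $N$ is $Q_{T^*}(x,N)$. Hence $\tau_{T^*}=\alpha$. Also, $Q_{T^*}(x,N)\le1-N/C$, so $S(T)\le1-\alpha$ at every temperature.

**Drops.** A *drop* is a pair $T<T'$, and its *depth* is $S(T)-S(T')$. Drops are *disjoint* if their open intervals are. For an interval $I$, let $\operatorname{Fall}(I)$ be the supremum of the total depth of finitely many disjoint drops in $I$. The total variation of $S$ on $I$ is at most $2\operatorname{Fall}(I)+1$.

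**Related work.** The closest work is Dabah and Tirer (2025). Xi et al. (2025) also found that calibration enlarges adaptive sets. Under continuity assumptions on the score distribution, they proved an upper bound on the expected size that improves as $T$ decreases. Boman (2026) observed the rise and fall of APS size in a further benchmark. Park et al. (2020, Appendix A.1) showed by example that TS changes which sets can be obtained by thresholding probabilities. Mattei and Loureiro (2026) gave an example of non-monotone entropy for tempered autoregressive models. To our knowledge, no earlier work describes the attainable APS curves or bounds their oscillation.

One ingredient below is a form of a known idea: ratios of positive exponential sums approximate positive continuous functions (see Calafiore et al., 2020). We obtain the version we need from Bernstein polynomials.

## 3. The Effect of TS Below the Calibration Temperature

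This section presents two constructions. All proofs are given in Appendix A.

### 3.1. Size and class-conditional coverage can follow arbitrary curves

**Theorem 3.1.** *Fix a compact interval $I\subset(0,T^*)$, a number $A\in[0,1-\alpha)$ and an integer $G\ge1$. Let*

$$s:I\to(0,1-\alpha-A),\qquad a_1,\dots,a_G:I\to(0,1-A)$$

*be continuous, with $\frac1G\sum_ga_g(T)=\alpha$ on $I$. For every $\varepsilon>0$ and all sufficiently large multiples $C$ of $G$, there are a $C$-class distribution, a classifier calibrated at $T^*$, and a partition of the classes into $G$ equal blocks such that:*

1. *$|S(T)-s(T)|\le\varepsilon$ for all $T\in I$;*
2. *$|\mathbb P(Y\notin\mathcal C_T(X)\mid Y=y)-a_g(T)|\le\varepsilon$ for all $T\in I$ and all classes $y$ in block $g$;*
3. *the top-1 accuracy is within $\varepsilon$ of $A$, and $S(T^*)\le\varepsilon$.*

For $A=0$, the ranges are the largest possible apart from their endpoints. The condition on the average of the $a_g$ expresses marginal coverage.

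Thus calibration implies no particular shape for either curve on $I$, and no trade-off between them. Size and coverage gap can improve together, deteriorate together, or oscillate independently. The effect of calibration itself can also be reversed. Taking $T^*>1$ and $1\in I$ gives an overconfident classifier whose sets contain nearly $(1-\alpha)C$ labels before calibration and at most $\varepsilon C$ after it.

The construction acts on the softmax normalizer. Each uncertain input receives a few leading classes that carry almost no probability at $T^*$ but dominate the normalizer on $I$. By choosing their logits, we make the ratios between the normalizers of different inputs follow prescribed functions of $T$. These ratios determine how APS distributes its errors among the inputs.

### 3.2. Logarithmically many peaks

Theorem 3.1 does not say how many classes a given curve needs. The next construction is quantitative.

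**Theorem 3.2.** *Let $I\subset(0,T^*)$ be a compact interval of positive length, and let $\varepsilon\in(0,1)$. There is $c=c(I/T^*,\varepsilon)>0$ with the following property. For all sufficiently large $C$, there are a $C$-class distribution, a classifier calibrated at $T^*$, and temperatures $T_0<\dots<T_{2J}$ in $I$, with $J\ge c\ln C$, such that*

$$S(T_l)\le\varepsilon\quad(l\text{ even}),\qquad S(T_l)\ge1-\alpha-\varepsilon\quad(l\text{ odd}).$$

Here most inputs have a large group of tied labels whose total probability is tiny. Including or excluding that group changes the size greatly and the coverage very little. A vanishing fraction of the inputs act as switches. Each switch changes the coverage by slightly more than the group does, within a temperature window of width $O(1/\ln C)$, and so pushes the threshold across the whole group.

## 4. Theoretical Analysis of the Remaining Constraints

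We now prove upper bounds that complement these constructions.

### 4.1. Monotonicity formulas for every classifier

Let $H(T)$ be the expected Shannon entropy, in nats, of the softmax at temperature $T$.

**Theorem 4.1.** *For every distribution and every classifier with $C\ge3$:*

1. *$(1-S(T))/\tau_T$ is nonincreasing in $T$;*
2. *$T\ln\dfrac{C}{1-S(T)}$ is nondecreasing in $T$;*
3. *for $T<T'$,*

$$S(T)-S(T')\le\min\left\{\ln C\cdot\ln\frac{T'}{T},\ \int_T^{T'}\Big(H(w)+\frac1e\Big)\frac{dw}{w}\right\}.$$

The theorem also holds conditionally on a finite CP set, with the empirical level in place of $\tau_T$ (Remark A.2).

**Corollary 4.2.** *Fix $h\in(0,1-\alpha)$ and an interval $I=[T_-,T_+]\subset(0,T^*)$ with $T_-<T_+$. Among $C$-class classifiers calibrated at $T^*$, the largest number of disjoint drops of depth at least $h$ in $I$ is $\Theta(\ln C)$ as $C\to\infty$. For any classifier, this number is at most $h^{-1}\ln C\,\ln(T_+/T_-)$.*

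The upper bound follows by summing part 3 over the drops, and the lower bound is Theorem 3.2. So, on such an interval, calibrated classifiers oscillate as much as arbitrary ones, up to a constant factor.

The entropy bound identifies an assumption that does restrict the curve. On a fixed interval, many deep drops require large average entropy. The diffuse softmax vectors in Section 3 are therefore necessary.

### 4.2. Higher temperatures and higher accuracy

**Theorem 4.3.**

1. *If the classifier is calibrated at $T^*$, then $\operatorname{Fall}([T^*,\infty))\le\ln(1/\alpha)$.*
2. *If a classifier, calibrated or not, has top-1 accuracy $A>1-\alpha$, put $\alpha'=\alpha-(1-A)$. Then $\operatorname{Fall}((0,\infty))\le\ln(1/\alpha')$. Moreover, any $J$ disjoint drops have total depth at most*

$$\ln(1/\alpha')-1+\alpha'+J/C.$$

Together with Theorem 3.1, this locates two boundaries. For calibrated classifiers, the total fall can be arbitrarily large on any interval of positive length below $T^*$, and it is bounded above $T^*$. Similarly, it can be arbitrarily large at accuracies near any value below $1-\alpha$, and it is bounded at each accuracy above $1-\alpha$.

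**Theorem 4.4.** *For every $\varepsilon>0$, there are $J$ disjoint drops in $(T^*,\infty)$ and, for all sufficiently large $C$, a $C$-class distribution and a classifier calibrated at $T^*$, such that the accuracy is $1-O(C^{-2})$ and the drops have total depth at least*

$$\ln(1/\alpha)-1+\alpha-\varepsilon .$$

*The drops, their number $J$, and the implied constant do not depend on $C$.*

Part 1 of Theorem 4.3 is therefore sharp up to an additive $1-\alpha$. The constant $\ln(1/\alpha)-1+\alpha$ in part 2 is exact when we first let $C\to\infty$ with accuracy tending to one, and then let $J\to\infty$. For $\alpha=0.1$ it is about $1.40$.

**Implications for the margin condition.** For $T>1$, Dabah and Tirer (2025, Theorem 4.4) use the condition that the gap between the two largest logits exceeds

$$b(T)=\max\Big\{\tfrac{T}{T-1}\ln(4T),\ \tfrac{T}{T+1}\ln\big(4T(C-1)^2\big)\Big\}.$$

They relate the peak to the fraction of inputs that satisfy it. With $T^*=1$, every input in our proof of Theorem 4.4 has gap at least $3\ln C-O(1)$, whereas $b(T)\le2\ln C+O(1)$ for fixed $T>1$. For large $C$, that fraction equals one at both ends of every drop, yet the size oscillates. Their theorem, which concerns the sign of a derivative, is unaffected. The example shows that the fraction does not determine the shape of the randomized APS curve.

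## 5. Guidelines for Practitioners

A search that stops at the first turning point of either curve has no general guarantee, even for a perfectly calibrated classifier. For the size, Theorem 4.1 provides two grids that do have one.

First, suppose that a grid starts at $T_-$ and has consecutive ratios at most $e^{\varepsilon/\ln C}$. Then its smallest value of $S$ is within $\varepsilon$ of the infimum over $[T_-,T_+]$. To see this, apply part 3 to any temperature and the grid point just below it.

Second, the same guarantee holds if consecutive levels $\tau_T$ have ratio at most $e^\varepsilon$, by part 1. For a calibrated classifier above $T^*$, about $\varepsilon^{-1}\ln(1/\alpha)$ points then suffice, for any $C$.

These guarantees concern size as a fraction of $C$, so they are coarse when all sets are small.

## 6. Conclusion

We determined how far the single-peak pattern of randomized APS can fail. Below the calibration temperature, size and blockwise coverage can follow arbitrary continuous curves, and the size can have $\Theta(\log C)$ nearly full-height peaks on a fixed interval. Above it, the total fall is bounded by a constant that depends only on $\alpha$.

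Our examples are synthetic and require many classes, so they do not contradict the reported experiments. They show that a proof of the observed pattern must use properties of the logits beyond calibration. We have not treated regularized or non-randomized APS, and we leave open the best constant in Corollary 4.2.

## References

Boman, S. E. Choosing a nonconformity score for conformal classification: an overview and benchmark. arXiv:2605.24983, 2026.

Calafiore, G. C., Gaubert, S., and Possieri, C. A universal approximation result for difference of log-sum-exp neural networks. *IEEE Transactions on Neural Networks and Learning Systems*, 2020.

Dabah, L. and Tirer, T. On temperature scaling and conformal prediction of deep classifiers. *ICML*, 2025. arXiv:2402.05806.

Guo, C., Pleiss, G., Sun, Y., and Weinberger, K. Q. On calibration of modern neural networks. *ICML*, 2017.

Mattei, P.-A. and Loureiro, B. The well-tempered classifier: some elementary properties of temperature scaling. arXiv:2602.14862, 2026.

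Park, S., Bastani, O., Matni, N., and Lee, I. PAC confidence sets for deep neural networks via calibrated prediction. *ICLR*, 2020.

Romano, Y., Sesia, M., and Candès, E. Classification with valid and adaptive coverage. *NeurIPS*, 2020.

Vovk, V., Gammerman, A., and Shafer, G. *Algorithmic Learning in a Random World*. Springer, 2005.

Xi, H., Huang, J., Liu, K., Feng, L., and Wei, H. Does confidence calibration improve conformal prediction? *TMLR*, 2025. arXiv:2402.04344.

## Appendix A. Proofs

In the constructions we rescale so that $T^*=1$. We describe an input by a list of positive *weights* in rank order. Its logits are the logarithms of the weights, and its label is drawn with probability proportional to weight. The classifier is then calibrated at $1$. Tied weights keep their listed order; an arbitrarily small perturbation would remove the ties.

We repeatedly use two observations.

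- If $\operatorname{Err}_T(t)<\alpha$ then $\tau_T>t$, and if $\operatorname{Err}_T(t)>\alpha$ then $\tau_T<t$.
- At level $t$, the top label is omitted with probability at most $t$, and only when $N_T(x,t)<1$. Indeed, in that case $N_T(x,t)=(1-t)/\pi_{T,1}(x)\ge1-t$.

### A.1. Proof of Theorem 3.1

We begin with an auxiliary lemma.

**Lemma A.1.** *Let $F_1,\dots,F_k$ be positive continuous functions on a compact interval $I\subset(0,\infty)$, and let $\zeta>0$. There are finite multisets $\mathcal H_i\subset[1,\infty)$ and a positive continuous function $W$ such that $Z_i(T)=\sum_{h\in\mathcal H_i}h^{1/T}$ satisfies*

$$e^{-\zeta}\le\frac{Z_i(T)}{W(T)F_i(T)}\le e^{\zeta}\qquad\text{for all $i$ and all }T\in I.$$

*Proof.* Put $u(T)=e^{1/T}/(1+e^{1/T})$. This map is continuous and injective, so there are positive continuous functions $f_i$ on $[0,1]$ with $f_i(u(T))=F_i(T)$ on $I$. The Bernstein polynomials

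$$B_df_i(u)=\sum_{l=0}^d\binom dl f_i(l/d)\,u^l(1-u)^{d-l}$$

converge uniformly to $f_i$, and

$$\sum_{l=0}^d\binom dl f_i(l/d)\,e^{l/T}=(1+e^{1/T})^d\,B_df_i(u(T)).$$

Let $\mathcal H_i$ contain $\lceil D\binom dl f_i(l/d)\rceil$ copies of $e^l$ for each $l$, and put $W(T)=D(1+e^{1/T})^d$. Rounding causes a relative error of at most $1/(D\min f_i)$. Taking $d$ and $D$ large proves the lemma. ∎

**Step 1: target sizes.** Define

$$\bar a_g=\frac{a_g}{1-A},\qquad \bar s_g=\frac{s\,(1-\bar a_g)}{1-\alpha-A}.$$

Then $0<\bar s_g<1-\bar a_g$. The averages of $\bar a_g$ and $\bar s_g$ over $g$ are $\alpha/(1-A)$ and $s/(1-A)$.

Fix a positive $\delta<\min\{\alpha,\ 1/(4G),\ \min_{g,T}\bar a_g(T)\}$. Define a nonincreasing probability density on $[0,1]$ and its tail by

$$\omega(v)=\begin{cases}(1-\delta)/\delta,&v\le\delta,\\ \delta/(1-\delta),&v>\delta,\end{cases}\qquad M(v)=\int_v^1\omega .$$

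The function $M$ is a decreasing bijection of $[0,1]$. It is $(1/\delta)$-Lipschitz, and $M(\delta)=\delta$.

Fix an integer $J\ge1/\delta$. For $j\in[J]$, let $x_{gj}(T)$ and $y_{gj}(T)$ be the lengths of the intersections of $[j-1,j]$ with $[0,J\bar a_g]$ and with $[J-J\bar s_g,J]$, respectively. They are continuous in $T$, and their averages over $j$ are $\bar a_g$ and $\bar s_g$. The two intervals are disjoint, so for each $g$ and $T$ at most one index $j$ has both lengths positive. Put

$$\kappa_g=1-\frac{\delta\big(1-(1-\delta)\bar s_g\big)}{\bar a_g},\qquad \mu_{gj}=\delta\big(1-(1-\delta)y_{gj}\big)+\kappa_gx_{gj}.$$

Since $\delta<\bar a_g<1-\bar s_g$, we have $0<\kappa_g<1-\delta$, and hence $0<\mu_{gj}<1$. Define $n_{gj}=M^{-1}(\mu_{gj})\in(0,1)$.

If $y_{gj}=0$, then $\mu_{gj}\ge\delta$, so $n_{gj}\le\delta$. If $x_{gj}=0$, then $n_{gj}=\delta+(1-\delta)^2y_{gj}$. In both cases $|n_{gj}-y_{gj}|\le\delta$. Allowing for the one exceptional index, we obtain

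$$\frac1J\sum_jM(n_{gj})=\bar a_g,\qquad\Big|\frac1J\sum_jn_{gj}-\bar s_g\Big|\le2\delta. \tag{1}$$

**Step 2: the leading classes.** Write $i=(g,j)$ and put

$$F_i(T)=\int_{n_i(T)}^1\omega(v)^{1/T}\,dv .$$

For $c$ near $1$, let $n_i(T,c)$ solve $\int_n^1\omega^{1/T}=cF_i(T)$. This function is jointly continuous and strictly decreasing in $c$, and $n_i(T,1)=n_i(T)$.

By compactness, we can choose $\zeta>0$ such that, whenever $T\in I$ and $|\ln c|\le3\zeta$, the value $n_i(T,c)$ lies in $(0,1)$ and within $\delta^2$ of $n_i(T)$. Apply Lemma A.1 to the $F_i$ with this $\zeta$. None of the objects chosen so far depends on $C$.

**Step 3: the classifier.** Fix $\gamma\in(\max I,1)$. An input consists of three parts:

- a uniformly random block index $\Gamma\in[G]$;
- an independent index $j$, equal to $0$ with probability $A$ and otherwise uniform on $[J]$;
- a ranking of the classes, uniform among those that place block $\Gamma$ first.

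If $j=0$, the weights are $(1,C^{-2},\dots,C^{-2})$. If $j\ge1$, the input has type $i=(\Gamma,j)$. Its first weights are the elements of $\mathcal H_i$ in decreasing order, and each remaining rank $l$ has weight $C^{-\gamma}\omega(l/C)$. This list is sorted for large $C$.

For type $i$, the remaining weights sum to $(1+o(1))C^{1-\gamma}\to\infty$. Their powers $1/T$ sum to $O(C^{1-\gamma/T})\to0$, uniformly on $I$. Riemann sums therefore give

$$Q_1(x,vC)\to M(v),\qquad C^{\gamma/T-1}Q_T(x,vC)\to\frac1{Z_i(T)}\int_v^1\omega^{1/T}. \tag{2}$$

The first limit is uniform in $v\in[0,1]$. The second is uniform in $T\in I$ and $v\in[v_0,1]$, for any fixed $v_0>0$.

**Step 4: the threshold.** Consider the two levels

$$t_\pm=e^{\pm2\zeta}\,C^{1-\gamma/T}/W(T).$$

By (2), for an input of type $i$, uniformly on $I$,

$$\frac{N_T(x,t_\pm)}C\to n_i\Big(T,\ e^{\pm2\zeta}\frac{Z_i(T)}{W(T)F_i(T)}\Big). \tag{3}$$

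The second argument lies in $[e^\zeta,e^{3\zeta}]$ for $t_+$ and in $[e^{-3\zeta},e^{-\zeta}]$ for $t_-$. By compactness, the limit in (3) is below $n_i(T)$ by a uniform margin for $t_+$, and above it by a uniform margin for $t_-$.

Inputs with $j=0$ have $Q_T(x,1)\le C^{1-2/T}<t_-$ for large $C$. At any level in $[t_-,t_+]$, their expected size is at most $1$ and their miscoverage is at most $1/C+t_+\to0$.

By (1), the sizes $n_i(T)$ correspond to a total miscoverage of exactly $\alpha$. The first limit in (2) now gives $\operatorname{Err}_T(t_-)<\alpha<\operatorname{Err}_T(t_+)$ for all $T\in I$, once $C$ is large. Thus $t_-<\tau_T<t_+$.

**Step 5: the conclusions.** By (3) and monotonicity in the level, type $i$ has normalized size within $\delta^2+o(1)$ of $n_i(T)$. Its miscoverage is then within $\delta+o(1)$ of $M(n_i(T))$. Using (1), uniformly on $I$,

$$|S(T)-s(T)|\le3\delta+o(1),\qquad|\mathbb P(Y\notin\mathcal C_T(X)\mid\Gamma=g)-a_g(T)|\le\delta+o(1).$$

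The label falls outside block $\Gamma$ with probability at most $M(1/G)+o(1)\le\delta+o(1)$. Replacing the condition $\Gamma=g$ by the condition that $Y$ lies in block $g$ therefore changes the conditional miscoverage by $O(G\delta)+o(1)$. The construction is invariant under permutations within each block, so all classes of a block have the same conditional miscoverage.

The top probability tends to $1$ for $j=0$ and to $0$ otherwise, so the accuracy tends to $A$. Finally, $\tau_1=\alpha$. Inputs with $j=0$ then have expected size at most $1$, and the others have normalized size tending to $M^{-1}(\alpha)\le\delta$. Taking $\delta$ small and then $C$ large proves all three claims. ∎

### A.2. Proof of Theorem 3.2

Write $I=[T_-,T_+]$, $\beta=1/T$, $\beta_0=1/T_+$ and $\beta_1=1/T_-$. Put

$$\eta=\frac{1-T_+}4,\quad\gamma=1-\eta,\quad\sigma=\frac{\eta T_-}6,\quad\Lambda=\ln\frac{25}\varepsilon,\quad\kappa=C^{-\eta/5},\quad m(\beta)=C^{-(\beta-1)/2}.$$

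For $\beta\in[\beta_0,\beta_1]$, these choices give

$$\gamma\beta>1,\qquad(\tfrac12-\eta)\beta>\tfrac12,\qquad\sigma\beta\le\eta/6,\qquad m(\beta)\le C^{-2\eta}. \tag{4}$$

Let $h=\Lambda/(\sigma\ln C)$ and $K=\lfloor(\beta_1-\beta_0)/(2h)\rfloor$. Define test points $\theta_l=\beta_0+2lh$ for $0\le l\le K$, and switching points $c_j=\beta_0+(2j-1)h$ for $1\le j\le K$. All asymptotic estimates below are uniform in $j$ and $\beta$.

**The inputs.** There are three kinds.

- The *base input* has one weight $1$ and all other weights $C^{-\gamma}$.
- *Switch $j$*, for $1\le j\le K$, has one weight $1$, then a second tier of $\lceil C^{1/2-(-1)^j\sigma c_j}\rceil$ weights $C^{-1/2+(-1)^j\sigma}$. Its remaining weights are $C^{-3}$.
- The *main input* has $\lceil C^{1/2}\rceil$ weights $1$, then $\lceil C^{3/4}\rceil$ weights $C^{-\gamma/4}$. Its remaining weights, the last tier, are $C^{-1/2}$.

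Let $w_0$ and $w_j$ be the probabilities that the label is not the top one, for the base input and for switch $j$. Then $w_0\to1$. The second tier of a switch has total weight at least $C^{-\eta/6}$, so $w_j\ge\frac12C^{-\eta/6}$.

Give switch $j$ probability $\nu_j=2\kappa/w_j\le4C^{-\eta/30}$. Give the base input probability

$$\nu_0=\big(\alpha-\kappa-2\kappa\lfloor K/2\rfloor\big)/w_0,$$

and give the main input the remaining probability. Since $K=O(\ln C)$, these three kinds of input have total probabilities tending to $0$, $\alpha$ and $1-\alpha$, respectively.

**Softmax masses.** At inverse temperature $\beta\in[\beta_0,\beta_1]$, (4) gives the following.

(a) For the base input, $Q_T(x,1)\le C^{1-\gamma\beta}=o(m)$.

(b) For switch $j$, the second tier has mass $(1+o(1))\,m\,C^{(-1)^j\sigma(\beta-c_j)}$. The normalizer is $1+o(1)$ because this expression is $O(C^{-2\eta+\eta/6})$. The last tier has mass $o(m)$, and its true probability is at most $C^{-2}$.

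(c) For the main input, the normalizer is $(1+o(1))C^{1/2}$, so the last tier has mass $(1+o(1))m$. The true probability of that tier is at most $C^{1/2}/C^{3/4-\gamma/4}=C^{-\eta/4}$.

**Miscoverage at the test points.** Fix $\beta=\theta_l$ and a level $t\in\{\varepsilon m,2m\}$. By (b), the second tier of switch $j$ has mass $(1+o(1))\,m\,e^{\pm\Lambda k_j}$, where $k_j=|2l-2j+1|\ge1$. Call the switch *low* if the sign is negative and *high* otherwise.

A switch is low exactly when $j$ is odd and $j\le l$, or $j$ is even and $j>l$. The number of low switches is thus

$$\lceil l/2\rceil+\lfloor K/2\rfloor-\lfloor l/2\rfloor=\lfloor K/2\rfloor+\mathbf 1\{l\text{ odd}\}.$$

We bound three contributions to $\operatorname{Err}_T(t)$.

*The base input and the low switches.* These have $Q_T(x,1)<t$, so every label except possibly the top one is excluded. Their conditional miscoverage lies between $w_j$ and $w_j+t$, with $j=0$ for the base input. Their total contribution is therefore between $\alpha_l$ and $\alpha_l+2m$, where

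$$\alpha_l=\begin{cases}\alpha+\kappa,&l\text{ odd},\\ \alpha-\kappa,&l\text{ even}.\end{cases}$$

*The high switches.* At most a fraction $3e^{-\Lambda k_j}<1$ of the second tier is excluded, so the top label is kept. The conditional miscoverage is at most $3e^{-\Lambda k_j}w_j+C^{-2}$. Each value of $k_j$ occurs at most twice, and $\nu_jw_j=2\kappa$. The total contribution is at most

$$\frac{12\kappa}{e^\Lambda-1}+C^{-2}\le\frac\kappa2+C^{-2}.$$

*The main input.* Since $\beta>1$, the ratio of a label's true probability to its softmax mass is largest on the last tier. The excluded softmax mass is $t\le2m$. By (c), the conditional miscoverage is at most $3C^{-\eta/4}$.

The terms $m$, $C^{-2}$ and $C^{-\eta/4}$ are all $o(\kappa)$. Hence, for large $C$,

$$\alpha_l\le\operatorname{Err}_T(t)\le\alpha_l+\tfrac34\kappa .$$

**Sizes at the test points.** If $l$ is odd, then $\operatorname{Err}_T(\varepsilon m)>\alpha$, so $\tau_T<\varepsilon m$. By (c), the main input keeps at least $(1-\varepsilon-o(1))C$ labels. Thus $S(T)\ge(1-\alpha)(1-\varepsilon)-o(1)\ge1-\alpha-\varepsilon$.

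If $l$ is even, then $\operatorname{Err}_T(2m)<\alpha$, so $\tau_T>2m$. The main input keeps $O(C^{3/4})$ labels and the base input keeps at most one. The switches have total probability $o(1)$. Thus $S(T)=o(1)$.

Take $J=\lfloor K/2\rfloor$ and $T_l=1/\theta_{2J-l}$. For large $C$, we have $J\ge c\ln C$ with $c=(\beta_1-\beta_0)\sigma/(5\Lambda)$. ∎

### A.3. Proof of Theorem 4.1

Fix $T<T'$, and write $\tau=\tau_T$, $\tau'=\tau_{T'}$, $N=N_T(x,\tau)$ and $N'=N_{T'}(x,\tau')$.

**Part 1.** Let $N''=N_T(x,\tau')$. By Theorem 2.1, $N''\le N'$. Since $\tau\le\tau'$, also $N''\le N$. The ratio $Q_T(x,u)/(C-u)$ is the average of a nonincreasing function over $(u,C]$, so it is nonincreasing in $u$. Therefore

$$\frac{C-N'}{\tau'}\le\frac{C-N''}{\tau'}\le\frac{C-N}{\tau}.$$

Taking expectations proves part 1. We also record the consequence

$$\frac{N-N'}C\le1-\frac\tau{\tau'}\le\ln\frac{\tau'}\tau . \tag{5}$$

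**Part 2.** It suffices to treat $\rho=T/T'\in[0.9,1)$, since any interval can be subdivided. Write $\pi=\pi_T(x,\cdot)$. Then $\pi_{T'}(x,\cdot)=\pi^\rho/Z$, where

$$Z=\sum_i\pi_{T,i}(x)^\rho\in[1,C^{1-\rho}].$$

By Hölder's inequality, for all $x$ and $u$,

$$Q_{T'}(x,u)\le\int_u^C\pi^\rho\le C^{1-\rho}\,Q_T(x,u)^\rho .$$

The map $t\mapsto C^{1-\rho}t^\rho$ is continuous and increasing, so the quantiles satisfy

$$\tau'\le C^{1-\rho}\tau^\rho. \tag{6}$$

Suppose that $N'<N$. Put $p=\pi(N)$ and $n=\tau/p$. We have $\pi\ge p$ on $(0,N]$ and $\pi\le p$ on $(N,C]$. Hence $n\le C-N$, and

$$Z\tau'=\int_{N'}^C\pi^\rho\ \ge\ (N-N')p^\rho+p^{\rho-1}\tau=\Big(\frac\tau n\Big)^\rho(N-N'+n).$$

Put $r_x=1-N/C$, $r'_x=1-N'/C$ and $v=n/C\in(0,r_x]$. Combining the last display with (6) gives

$$r_x'-r_x\le Zv^\rho-v. \tag{7}$$

The function $\phi(v)=C^{1-\rho}v^\rho-v$ is nondecreasing on $(0,1]$, because $\rho C^{1-\rho}\ge1$. To verify this inequality, note that $\ln\rho+(1-\rho)\ln3$ is concave, vanishes at $1$, and is positive at $0.9$.

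So (7) gives $r'_x-r_x\le\phi(r_x)$, that is, $r_x'\le C^{1-\rho}r_x^\rho$. This also holds when $N'\ge N$, since then $r'_x\le r_x\le1$. By Jensen's inequality,

$$1-S(T')\le C^{1-\rho}\,(1-S(T))^\rho . \tag{8}$$

Taking logarithms proves part 2.

**Part 3.** By (8), $S(T)-S(T')\le\phi(1-S(T))\le C^{1-\rho}-1$ for $\rho\in[0.9,1)$. Split a general interval $[T,T']$ into $k$ intervals of equal ratio, sum this bound, and let $k\to\infty$. The limit is $\ln C\cdot\ln(T'/T)$.

For the entropy bound, (7) gives, for every $x$,

$$r_x'-r_x\le(Z-1)+\max_{0\le v\le1}(v^\rho-v).$$

As $\rho\uparrow1$, the functions $(v^\rho-v)/(1-\rho)$ decrease to $-v\ln v$. By Dini's theorem, the convergence is uniform on $[0,1]$. Apply this to both terms, using $Z-1=\sum_i(\pi_{T,i}^\rho-\pi_{T,i})$ and $\max_v(-v\ln v)=1/e$. Taking expectations, we obtain

$$S(T)-S(T')\le(1-\rho)\big(H(T)+1/e+o(1)\big),$$

uniformly in $T$ for fixed $C$. The function $H$ is continuous, so summing over the same subdivisions gives the stated integral. ∎

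**Remark A.2 (finite CP sets).** Take a CP set of size $n$ with $\lfloor\alpha(n+1)\rfloor\ge1$, and keep its randomization variables fixed across temperatures. The empirical level is the $\lfloor\alpha(n+1)\rfloor$-th smallest of the values $Q_T(X_i,R_i)$. The proof above uses only the monotonicity of the level and inequality (6), and order statistics inherit both. So Theorem 4.1 holds conditionally on the CP set.

For each calibrated classifier that we construct, $\operatorname{Err}_T$ is strictly increasing. The empirical level therefore converges almost surely to $\tau_T$. At any finite collection of temperatures, the constructed behavior is recovered as $n\to\infty$.

### A.4. Proof of Theorem 4.3

**Part 1.** By (5), a drop $T<T'$ has depth at most $\ln(\tau_{T'}/\tau_T)$. For $T\ge T^*$, the level is nondecreasing and lies in $[\alpha,1)$. Summing over disjoint drops gives at most $\ln(1/\alpha)$.

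**Part 2.** Write $\tau=\tau_T$ and $N=N_T(X,\tau)$. A correct top label is missed only if $N<1$, and then with probability at most $\tau$. Therefore

$$\alpha\le(1-A)+\tau\,\mathbb P(N<1).$$

It follows that $\tau\ge\alpha'$ and $\mathbb P(N\ge1)\le1-\alpha'/\tau$. The first inequality gives $\operatorname{Fall}((0,\infty))\le\ln(1/\alpha')$, as in part 1.

Now consider a drop $T<T'$, and write $\tau'=\tau_{T'}$. Inputs with $N<1$ contribute at most $1/C$ to its depth. Applying (5) to the other inputs,

$$S(T)-S(T')\le\frac1C+\Big(1-\frac{\alpha'}\tau\Big)\Big(1-\frac\tau{\tau'}\Big)\le\frac1C+\int_\tau^{\tau'}\Big(1-\frac{\alpha'}t\Big)\frac{dt}t .$$

For disjoint drops, the ranges of integration are non-overlapping subintervals of $[\alpha',1]$. The integrand is nonnegative there, and its integral over $[\alpha',1]$ is $\ln(1/\alpha')-1+\alpha'$. ∎

### A.5. Proof of Theorem 4.4

By approximating the last integral with a sum, choose $\alpha=\lambda_0<\lambda_1<\dots<\lambda_{J+1}<1$ such that

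$$\sum_{j=1}^J\Big(1-\frac\alpha{\lambda_j}\Big)\Big(1-\frac{\lambda_j}{\lambda_{j+1}}\Big)\ge\ln\frac1\alpha-1+\alpha-\frac\varepsilon4 . \tag{9}$$

Fix a positive $\delta<\min\{1-\lambda_{J+1},\ \varepsilon/(4J)\}$, and put

$$\psi(T)=\frac{1-\delta}{1-\delta+\delta e^{a/T}},$$

where $a>0$ is chosen so that $\psi(3)=\alpha$. The function $\psi$ increases from $0$ to $1-\delta$. Define $\Theta_j$ by $\psi(\Theta_j)=\lambda_j$ for $1\le j\le J+1$, and set $\Theta_{J+2}=\Theta_{J+1}+1$. Then $3<\Theta_1<\dots<\Theta_{J+2}$.

There are $J+2$ inputs. Input $j\le J+1$ has probability $\alpha/\lambda_{j-1}-\alpha/\lambda_j$, and input $J+2$ has probability $\alpha/\lambda_{J+1}$. Input $j$ has one weight $C^{\Theta_j}$, then $\lfloor\delta C\rfloor$ weights $e^a$, and all remaining weights $1$. Every input has top-1 error at most $e^aC^{-2}$ and logit gap at least $3\ln C-a$.

Fix $j\in[J+1]$ and $T\in(\Theta_j,\Theta_{j+1})$, and let $C\to\infty$.

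- Inputs with index greater than $j$ have total probability $\alpha/\lambda_j$, and their top softmax entry tends to $1$. At a fixed level $t\in(0,1)$, their expected size is eventually below $1$ and their miscoverage tends to $t$.
- For the other inputs, the top softmax entry tends to $0$. The top label is then eventually always kept, so their miscoverage tends to $0$.

Thus $\operatorname{Err}_T(t)\to\alpha t/\lambda_j$, and so $\tau_T\to\lambda_j$.

For inputs with index at most $j$, the last tier has softmax mass tending to $\psi(T)>\lambda_j$. A fraction of that tier tending to $\lambda_j/\psi(T)$ is excluded. Hence

$$S(T)\to\Big(1-\frac\alpha{\lambda_j}\Big)\Big(1-\frac{(1-\delta)\lambda_j}{\psi(T)}\Big).$$

For $j\le J$, the left limit of this limiting curve at $\Theta_{j+1}$ is at least the $j$-th term of (9). Its right limit at $\Theta_{j+1}$ is at most $\delta$.

Choose disjoint drops that straddle $\Theta_2,\dots,\Theta_{J+1}$, with endpoints so close to these points that the limiting total depth is at least the sum in (9) minus $J\delta+\varepsilon/4$. This is at least $\ln(1/\alpha)-1+\alpha-3\varepsilon/4$. The claim follows for all sufficiently large $C$. ∎
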